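# Causal representation for non-causal random fields

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Causal representations are a basic tool for dependent data. A process that is written as a function of past innovations can be studied with martingales, and many deviation inequalities are obtained in this way [Dedecker and Fan, 2015]. The question of which stationary processes have such a representation goes back to [Wiener, 1958] and [Rosenblatt, 1960]. For a field indexed by \(\mathbb Z^\kappa\), the past of a site is a quadrant, as in [Volný and Wang, 2014], or more generally a cone.

Many models are instead specified in a two-sided way. This is the case for spatial autoregressions [Whittle, 1954], for their nonlinear versions [Doukhan and Truquet, 2007] and for Gibbs fields. [Garnier and Langhendries, 2020] propose two-sided equations as a framework for bidirectional learning. As no causal structure is available, they approximate the solution by local functions of the noise. This raises a prior question: is non-causality a property of these fields, or only of the way they are written?

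We show that it is very often only a matter of writing. The solution of a contracting non-causal equation with a noise density is exactly causal, in every cone. A Gibbs field of finite entropy is causal as soon as it is a stationary function of independent variables at all. A finitary coding can be made causal when its coding volume has a finite mean. In dimension \(\kappa\ge2\) this last condition is optimal, and even super-exponential local approximation does not imply causality.

Section 2 presents the models and Section 3 states the results. Section 4 gives a necessary and sufficient condition for a nonlinear finite-range decomposition, which implies causality in every cone. Section 5 verifies this condition for the three families of fields. Section 6 constructs fields with no causal representation.

## 2 Model

### 2.1 Probabilistic model

All fields are indexed by \(\mathbb Z^\kappa\) and take values in standard Borel spaces. We write \(|t|\) for the maximum norm, \(Q_r=\{t:|t|\le r\}\), \(X_A=(X_t)_{t\in A}\) and \((\theta_tx)_s=x_{t+s}\). Relative entropy and mutual information are denoted \(\mathrm{KL}\) and \(I\).

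A field is a *Bernoulli shift* if it has the law of \((H(\theta_t\varepsilon))_t\), with \(\varepsilon\) an i.i.d. field and \(H\) measurable.

#### 2.1.1 Functional equation

Let \(\mathcal B\subset\mathbb Z^\kappa\setminus\{0\}\) be finite, let \(\|\cdot\|\) be a norm on \(\mathbb R^p\), and let \((\varepsilon_t)\) be i.i.d. in \(\mathbb R^p\). We consider the equation
\[
X_t=F\big((X_{t+s})_{s\in\mathcal B},\varepsilon_t\big),\qquad X_t\in\mathbb R^p. \tag{1}
\]

**Contraction hypothesis (H₁).** There are \(\lambda_s\ge0\) with \(\rho=\sum_{s\in\mathcal B}\lambda_s<1\) such that, for all \(x,y,e\),
\[
\|F(x,e)-F(y,e)\|\le\sum_{s\in\mathcal B}\lambda_s\|x_s-y_s\|.
\]

**Non-degeneracy hypothesis (H₂).** There is \(\beta\) such that every map \(F(x,\cdot)\) is a \(\beta\)-Lipschitz bijection of \(\mathbb R^p\) with a \(\beta\)-Lipschitz inverse.

**Innovation hypothesis (H₃).** The variable \(\varepsilon_0\) is integrable and has a density \(g\) with \(\int g\ln^+g<\infty\).

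By Picard iteration in \(L^1\), equation (1) has a unique solution with \(\sup_t\mathbb E\|X_t\|<\infty\), and this solution is a Bernoulli shift [Doukhan and Truquet, 2007].

#### 2.1.2 Gibbs fields

A *potential* is a translation-invariant family of measurable functions \(\Phi_A(x_A)\), indexed by the finite non-empty sets, with \(\sum_{A\ni0}\|\Phi_A\|_\infty<\infty\).

We call a stationary field \(X\) a *Gibbs field* if there are a potential and an integer \(b\) with the following property. For every cube \(\Lambda=Q_L\), the conditional law of \(X_\Lambda\) given \(X_{\Lambda^c}=x_{\Lambda^c}\) is proportional to
\[
\exp\Big(-\sum_{A\cap\Lambda\ne\emptyset}\Phi_A(x)\Big)\,q_\Lambda(dx_\Lambda\mid x_{\partial\Lambda}),\qquad\partial\Lambda=Q_{L+b}\setminus Q_L, \tag{2}
\]
for some probability kernel \(q_\Lambda\). Hard constraints are allowed, and the case \(\Phi=0\) contains all stationary Markov fields.

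**Finite entropy hypothesis (H₄).** There are a probability measure \(\nu\) and a constant \(c\) such that, for every cube \(\Lambda\),
\[
\mathrm{Ent}(\Lambda):=\mathrm{KL}\big(\mathrm{Law}(X_\Lambda)\,\|\,\nu^{\otimes\Lambda}\big)\le c|\Lambda|.
\]
This always holds on a finite alphabet.

#### 2.1.3 Finitary codings

A Bernoulli shift \(X_t=H(\theta_t\varepsilon)\) is a *finitary coding with radius* \(R\) if \(R=R(\varepsilon)\) is an almost surely finite integer such that, for each \(r\), the event \(\{R\le r\}\) and the value of \(H\) on this event are determined by \(\varepsilon_{Q_r}\). The coding volume has a finite mean when \(\mathbb E R^\kappa<\infty\).

#### 2.1.4 Examples

**Bidirectional networks.** Take \(F(x,e)=f(\sum_sA_sx_s)+e\), with \(f\) 1-Lipschitz, \(\sum_s\|A_s\|_{\rm op}<1\) and non-degenerate Gaussian noise. Then (H₁)–(H₃) hold. No smoothness of \(f\) is needed.

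**Potts model.** Its ordered phases are Gibbs fields and Bernoulli shifts [Häggström et al., 2002]. When phases coexist they are not finitary codings [van den Berg and Steif, 1999].

### 2.2 Setting for causal representations

By a *cone* we mean a closed convex cone \(\mathcal C\subset\mathbb R^\kappa\) that has non-empty interior and contains no line. The main example is \([0,\infty)^\kappa\).

**Definition 1.** A field is *\(\mathcal C\)-causal* if, for some i.i.d. field \(\xi\) and some measurable \(H\), it has the law of
\[
\Big(H\big((\xi_{t-s})_{s\in\mathcal C\cap\mathbb Z^\kappa}\big)\Big)_{t\in\mathbb Z^\kappa}.
\]

**Definition 2.** A field has a *finite-range decomposition* if it has the law of
\[
\Big(H\big((\xi^j_{t+s})_{j\ge1,\ |s|\le r_j}\big)\Big)_{t\in\mathbb Z^\kappa},
\]
where the \(\xi^j_t\) are i.i.d. uniform on \([0,1]\) and the \(r_j\) are deterministic integers. We call \(\xi^j\) the \(j\)-th *layer*.

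In Definition 2 a site may depend on infinitely many noise variables, but each noise variable acts on a bounded set of sites.

**Lemma 1.** A field with a finite-range decomposition is \(\mathcal C\)-causal for every cone \(\mathcal C\).

*Proof.* Choose \(a_j\in\mathbb Z^\kappa\) with \(a_j+Q_{r_j}\subset\mathcal C\). The variables \(\xi_t=(\xi^j_{t+a_j})_{j\ge1}\) are i.i.d. For \(|s|\le r_j\), the variable \(\xi^j_{t+s}\) is a coordinate of \(\xi_{t-(a_j-s)}\), and \(a_j-s\in\mathcal C\). ∎

## 3 Main Result

### 3.1 Main result

The classical result on causal representation concerns dimension one.

**Theorem 1** ([Rosenblatt, 1960]). A stationary, irreducible and aperiodic Markov chain on a finite set is \([0,\infty)\)-causal.

Our positive results hold in every dimension.

**Theorem 2.** Assume (H₁), (H₂), (H₃). The solution of (1) has a finite-range decomposition. In particular, it is \(\mathcal C\)-causal for every cone \(\mathcal C\).

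We deduce it from a characterization of the causal Gibbs fields.

**Theorem 3.** For a Gibbs field \(X\) satisfying (H₄), the following are equivalent:

- \(X\) is a Bernoulli shift;
- \(X\) is \(\mathcal C\)-causal for one cone;
- \(X\) is \(\mathcal C\)-causal for every cone;
- \(X\) has a finite-range decomposition.

Theorem 3 requires no high temperature, monotonicity, uniqueness of the Gibbs measure or mixing rate. For finitary codings, which need not be Gibbs fields, we find the exact threshold.

**Theorem 4.**

(i) Every finitary coding with \(\mathbb ER^\kappa<\infty\) has a finite-range decomposition, and so is \(\mathcal C\)-causal for every cone.

(ii) Let \(\kappa\ge2\). Let \(\tau(r)\in[0,1]\) decrease to \(0\), with \(\sum_{r\ge1}r^{\kappa-1}\tau(r)=\infty\). There is a finitary coding with values in \(\{0,1\}^3\) and with
\[
\mathbb P(R\ge r)\le\tau(r)+2^{-r}\qquad(r\ge1)
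\]
that is not \(\mathcal C\)-causal for any cone.

A function of the noise in a bounded window becomes causal after a translation of the noise. One might expect the same of a field that is very close to such functions. This is false.

**Theorem 5.** Let \(\kappa\ge2\), and let \(a(r)\ge0\) be non-decreasing with \(a(r)=o(r^\kappa)\). There is a Bernoulli shift \(X_t=H(\theta_t\varepsilon)\) with values in \(\{0,1\}^2\) such that:

- for every \(r\), the variable \(X_0\) equals a function of \(\varepsilon_{Q_r}\) outside an event of probability at most \(e^{-a(r)}\);
- \(X\) is not \(\mathcal C\)-causal for any cone.

Thus Theorem 2 is not a consequence of the geometric approximation used in [Garnier and Langhendries, 2020].

The representations in Theorems 2 and 3 are exact, but they come with no rate of decay, and we do not derive a deviation bound from them. For exponential coding tails the construction does give a rate.

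**Proposition 1.** Suppose that \(R\) has an exponential tail. For every cone, the causal representation in Theorem 4(i) can be chosen so that, for some \(c,c'>0\) and all \(r\), the variable \(X_0\) equals a function of \(\xi_{Q_r}\) outside an event of probability at most \(c'e^{-c\sqrt r}\).

**Remark 1.** The density in (H₃) cannot be omitted. Let the \(U_t\) be i.i.d. fair bits. Let \(X_t\) have one coordinate for each of the \(2\kappa\) unit vectors \(e\), with \(X^e_t=X^e_{t+e}/(4\kappa)+U_t\). This is a contracting equation with additive noise, and \(X_{-ne}\) determines \(U_0\) for every \(n\ge0\). Given a cone, choose a linear form \(l\) that is non-negative on it and a unit vector \(e\) with \(l(e)>0\). In a causal representation, \(U_0\) would be a function of the noise in \(\{l\le-n\,l(e)\}\) for every \(n\). This contradicts the zero–one law.

### 3.2 Comparison with other representations

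The linear theory concerns moving averages. Half-plane representations exist under a logarithmic integrability condition [Helson and Lowdenslager, 1958], whereas the quarter-plane theory needs restrictive conditions on the spectrum [Soltani, 1984]. Many Gaussian fields are sums of independent fields of finite range [Brydges et al., 2004, Bauerschmidt, 2013]. Definition 2 is a nonlinear form of this property. As in Theorem 1, we do not require that the noise can be recovered from the field.

The closest nonlinear construction is coupling from the past [Propp and Wilson, 1996], which [van den Berg and Steif, 1999] and [Spinka, 2020] apply to Markov fields. When a finite-range dynamics converges from the past, the noise used \(j\) steps earlier acts within a distance of order \(j\). A finite-range decomposition is therefore implicit in these works, and Section 4 builds on their idea. The moments of the coding volume have recently been used to prove Gaussian concentration [Chazottes et al., 2026], with codings that remain two-sided.

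There are three main differences:

- The constructions by coupling from the past rely on monotonicity or spatial mixing. For Gibbs fields of finite entropy, Theorem 3 only assumes a necessary condition. It also allows interactions of infinite range and real values.
- They go from a local dynamics to a finitary coding. Theorem 4(i) goes in the opposite direction and builds a local dynamics from the coding.
- The obstruction behind Theorems 4(ii) and 5 needs two regions, neither of which lies in the past of the other. It has no counterpart on the line.

To our knowledge, Theorems 2 to 5 are new.

## 4 Local renewal

### 4.1 Hint

We look for local updates that preserve the law of the field exactly, and whose output is almost entirely dictated by fresh noise. We then compose infinitely many sweeps of such updates, with the widest and most accurate sweeps applied first. Only finitely many sweeps come after a given one, so its noise has a bounded range of influence.

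### 4.2 The criterion

Every standard Borel space can be identified with a Borel subset of \([0,1]\). We make this identification for the auxiliary fields denoted \(Z\).

**Definition 3.** A stationary field \(Z\) is *locally renewable* if, for every \(\delta>0\), there are cubes \(\Lambda=Q_L\subset Q_{L'}\) and measurable maps
\[
\psi:[0,1]^{Q_{L'}}\times[0,1]\to[0,1]^\Lambda,\qquad\gamma:[0,1]\to[0,1]^\Lambda
\]
such that, for \(U\) uniform and independent of \(Z\):

(a) replacing \(Z_\Lambda\) by \(\psi(Z_{Q_{L'}},U)\) does not change the law of the whole field;

(b) \(\displaystyle\frac1{|\Lambda|}\sum_{t\in\Lambda}\mathbb E\big|\psi_t(Z_{Q_{L'}},U)-\gamma_t(U)\big|\le\delta\).

**Theorem 6.** A field has a finite-range decomposition if and only if it has the law of \((\pi(Z_t))_t\), with \(\pi\) measurable and \(Z\) locally renewable.

We first turn the local update into a stationary sweep. A *block map of range \(d\)* is a measurable map that commutes with the shifts and whose output at \(0\) only depends on the input in \(Q_d\).

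**Lemma 2.** Let \(Z\) be locally renewable, let \(\xi\) be an independent i.i.d. uniform field, and let \(\delta>0\). There are block maps \(\phi\) and \(\tilde\phi\) such that \(\phi(Z,\xi)\) has the law of \(Z\) and
\[
\mathbb E\big|\phi(Z,\xi)_0-\tilde\phi(\xi)_0\big|\le2\delta.
\]

*Proof.* Take \(L,L',\psi,\gamma\) from Definition 3. We perform \(n\) independent rounds. In each round, every site receives a fair coin and a uniform variable, all extracted from \(\xi\). A site \(u\) is a *centre* if its coin is the only one equal to 1 in \(u+Q_{2L'}\). At every centre we apply the translated update, using the uniform variable of that centre. The result after \(n\) rounds is a block map \(\phi(Z,\xi)\) of range at most \(3nL'\).

Condition on all the coins. In a given round, the cubes \(u+Q_{L'}\) around the centres are disjoint. A finite window is therefore affected by finitely many updates, and these may be performed one after the other. By (a), the field has the law of \(Z\) after each round.

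Let \(i\) be the last round in which \(0\in u+\Lambda\) for some centre \(u\), and let \(U\) be the uniform variable used there. Put \(\tilde\phi(\xi)_0=\gamma_{-u}(U)\), or \(0\) if there is no such round. Given the coins, the field before round \(i\) has the law of \(Z\) and is independent of \(U\). Given \(i\), the site \(-u\) is uniform in \(\Lambda\). By (b), the mean error is at most \(\delta\) plus the probability that \(i\) does not exist. This probability is at most \(\delta\) for large \(n\). ∎

### 4.3 Proof of Theorem 6

**Sufficiency.** Let \(\phi_1,\phi_2,\dots\) be maps given by Lemma 2, with accuracies to be chosen. Let \(d_j\) bound the ranges of \(\phi_j\) and \(\tilde\phi_j\), and put \(r_j=d_1+\dots+d_j\).

By Kolmogorov's extension theorem, there are jointly stationary fields \((Z^j,\xi^j)_{j\ge1}\) with
\[
Z^j=\phi_j(Z^{j+1},\xi^j),
\]
where each \(Z^j\) has the law of \(Z\) and \(Z^{j+1},\xi^1,\dots,\xi^j\) are independent. These prescriptions are consistent because \(\phi_j\) preserves the law of \(Z\). Iterating the relation gives
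\[
Z^1_0=h_j\Big(Z^j_{Q_{r_{j-1}}},\ \xi^1_{Q_{r_1}},\dots,\xi^{j-1}_{Q_{r_{j-1}}}\Big). \tag{3}
\]

The function \(h_j\) and the joint law of its arguments only depend on \(\phi_1,\dots,\phi_{j-1}\). We can thus choose the accuracies by induction. First take a Lipschitz function \(\tilde h_j\) within \(1/j\) of \(h_j\) in \(L^1\) of this law. Then take \(\phi_j\) so accurate that replacing \(Z^j\) by \(\tilde\phi_j(\xi^j)\) changes \(\tilde h_j\) by at most \(1/j\) in \(L^1\).

It follows that \(Z^1_0\) is an \(L^1\) limit of functions of \((\xi^i_{Q_{r_i}})_{i\ge1}\). It is therefore almost surely such a function. By stationarity \(Z\) has a finite-range decomposition, and so does \((\pi(Z_t))_t\).

**Necessity.** Given a decomposition, put \(Z_t=(\xi^j_{t+s})_{j\ge1,|s|\le r_j}\) and \(\pi=H\). Choose \(J\) such that \(Z_0\) is within \(\delta/2\), in \(L^1\), of a function of its first \(J\) layers. Put \(r=\max_{j\le J}r_j\).

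The update redraws \(\xi^j_u\) for \(j\le J\) and \(u\in Q_{L-r}\). It preserves the law, and it only reads and modifies \(Z_{Q_L}\). For \(t\in Q_{L-2r}\), the new value of \(Z_t\) is within \(\delta/2\) of a function of the fresh variables. Hence (b) holds for large \(L\). ∎

## 5 Renewal of non-causal fields

In each case we add to \(X_t\) a record of the long-range constraints that involve the site \(t\). An update can then detect these constraints locally.

### 5.1 Finitary codings: proof of Theorem 4(i)

Put \(R_u=R(\theta_u\varepsilon)\), and call \(u+Q_{R_u}\) the *ball* of \(u\). Let \(\bar R_t\) be the supremum of the radii of the balls containing \(t\), and set
\[
Z_t=(\varepsilon_t,X_t,\bar R_t).
\]

Fix integers \(\ell,r\) and let \(K=Q_\ell\). Say that \(\varepsilon\) is *good* if \(\bar R_t\le r\) for all \(t\in K\), that is, if every ball meeting \(K\) has radius at most \(r\). A union bound gives
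\[
\mathbb P(\varepsilon\text{ is not good})\le\mathbb E\big[(2\ell+2R+1)^\kappa\,\mathbf 1_{R>r}\big]. \tag{4}
\]

**The update.** Let \(\varepsilon'\) be obtained by redrawing \(\varepsilon_K\). We replace \(Z(\varepsilon)\) by \(Z(\varepsilon')\) if both \(\varepsilon\) and \(\varepsilon'\) are good, and we do nothing otherwise. The pair \((\varepsilon,\varepsilon')\) is exchangeable and the rule is symmetric, so the law is preserved.

**Locality.** If the ball of \(u\) misses \(K\) in one of the two configurations, then \(R_u\) and \(X_u\) are the same in both.

Whether \(\varepsilon\) is good is read from \(Z_K\). Suppose that it is. The sites whose ball meets \(K\) are then those with \(\mathrm{dist}(u,K)\le R_u\le r\). They lie in \(Q_{\ell+r}\) and can be listed from \(\varepsilon_{Q_{\ell+2r}}\). The configuration \(\varepsilon'\) is good exactly when all these sites have new radius at most \(r\). This condition, and then the new values \(X_u\), are read from \(\varepsilon'_{Q_{\ell+2r}}\).

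When the move is accepted, the balls of radius larger than \(r\) are the same in both configurations. So \(\bar R_t\) is unchanged if \(\bar R_t>r\), and also if \(t\notin Q_{\ell+2r}\). Otherwise its new value is read from \(\varepsilon'_{t+Q_{2r}}\). The update thus has the form required in Definition 3, with \(L=\ell+2r\) and \(L'=\ell+4r\).

**Accuracy.** Choose \(m\) and a function \(\Gamma\) with values in \([0,1]\) such that \(\mathbb E|Z_0-\Gamma(\varepsilon_{Q_m})|\le\delta/2\). For \(t\in Q_{\ell-m}\) put \(\gamma_t=\Gamma(\varepsilon'_{t+Q_m})\), which only involves fresh variables. Put \(\gamma_t=0\) elsewhere. The left side of (b) is at most
\[
\frac\delta2+2\,\mathbb P(\varepsilon\text{ is not good})+\frac{|Q_{\ell+2r}\setminus Q_{\ell-m}|}{|Q_{\ell+2r}|}.
\]

Take \(r=\lceil\eta\ell\rceil\) and let \(\ell\to\infty\). The right side of (4) is at most \(c_\eta\mathbb E[R^\kappa\mathbf 1_{R>r}]\), which tends to 0. The last term tends to \(1-(1+2\eta)^{-\kappa}\), which is less than \(\delta/2\) for small \(\eta\). Hence \(Z\) is locally renewable, and Theorem 6 applies. ∎

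The proof of Proposition 1 uses the same update and is given in Appendix B.

### 5.2 Gibbs fields: proof of Theorem 3

A causal field is a Bernoulli shift. By Lemma 1, it remains to prove that the first property implies the last. We assume that \(X\) is a Bernoulli shift.

#### 5.2.1 Notations

We use auxiliary variables as in [Edwards and Sokal, 1988]. Given \(X\), declare the finite sets \(A\) *open* independently, with probabilities
\[
p_A(X)=1-e^{\Phi_A(X)-\|\Phi_A\|_\infty}\ \le\ \bar p_A:=1-e^{-2\|\Phi_A\|_\infty}\ \le\ 2\|\Phi_A\|_\infty.
\]
Almost surely, each site lies in finitely many open sets. Put
\[
Z_t=\big(X_t,\ \{A-t:\ A\ni t,\ A\text{ open}\}\big).
\]
This is again a Bernoulli shift: store the uniform variable that decides the state of \(A\) at the lexicographically first site of \(A\). We write \(Z\) as a function of an i.i.d. uniform field \(\varepsilon\).

Let \(\Lambda=Q_L\). A set is *crossing* if it meets both \(\Lambda\) and \(\Lambda^c\). We use the following notations:

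- \(V\) consists of \(X_\Lambda\) and the states of the sets \(A\subset\Lambda\).
- \(W\) consists of \(X_{\Lambda^c}\) and the states of all other sets.
- \(W'\) is the part of \(W\) made of \(X_{\partial\Lambda}\), the finite list of open crossing sets \(A\), and the values \(X_{A\setminus\Lambda}\) for these sets.
- \(\sigma_L=\sum_{t\in\Lambda}\sum_{A\ni t,\,A\not\subset\Lambda}\|\Phi_A\|_\infty\). The summability of the potential gives \(\sigma_L=o(|\Lambda|)\).

#### 5.2.2 Information lemma

**Lemma 3.** The conditional law of \(V\) given \(W\) only depends on \(W'\). Moreover, \(I(V;W)=o(|\Lambda|)\) as \(L\to\infty\).

*Proof.* The product \(e^{-\Phi_A}(1-p_A)\) is constant. By (2) and Bayes' formula, the law of \(X_\Lambda\) given \(W\) is therefore proportional to
\[
e^{-\sum_{A\subset\Lambda}\Phi_A(x)}\prod_{A\text{ open, crossing}}\Big(e^{-\Phi_A(x)}-e^{-\|\Phi_A\|_\infty}\Big)\ q_\Lambda(dx_\Lambda\mid x_{\partial\Lambda}).
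\]
Given \(X_\Lambda\), the states of the sets \(A\subset\Lambda\) are independent of \(W\). This proves the first claim. It also gives
\[
I(V;W)=I(X_\Lambda;X_{\partial\Lambda})+I(X_\Lambda;X_{\Lambda^c}\mid X_{\partial\Lambda})+I(X_\Lambda;W\mid X_{\Lambda^c}).
\]

*First term.* The function \(\mathrm{Ent}\) is non-negative, translation-invariant and superadditive on disjoint sets. Tiling large cubes with small ones shows that \(\mathrm{Ent}(Q_L)/|Q_L|\) converges to its supremum, which is finite by (H₄). Hence
\[
I(X_\Lambda;X_{\partial\Lambda})\le\mathrm{Ent}(Q_{L+b})-\mathrm{Ent}(Q_L)=o(|\Lambda|).
\]

*Second term.* Delete the crossing sets from (2) and normalize. This gives a kernel that only depends on \(x_{\partial\Lambda}\). The law of \(X_\Lambda\) given \(X_{\Lambda^c}\) has a density in \([e^{-2\sigma_L},e^{2\sigma_L}]\) with respect to it. By averaging, so does the law given \(X_{\partial\Lambda}\). The second term is thus at most \(4\sigma_L\).

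*Third term.* Only the states of the crossing sets contribute. Comparing them with independent Bernoulli variables of parameters \(\bar p_A\) bounds the term by
\[
\sum_{A\text{ crossing}}\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(p_A)\,\|\,\mathrm{Ber}(\bar p_A)\big)\le\sum_{A\text{ crossing}}\ln\frac1{1-\bar p_A}\le2\sigma_L.\qquad∎
\]

#### 5.2.3 The update

We now redraw \(V\) from its conditional law, in a way that hardly depends on \(W\). For Markov fields on a finite alphabet, this step is the Følner independence of [den Hollander and Steif, 1997].

We use the inequality of [Marton, 1986]. If \(P\) is a product law on a product of \(n\) finite sets, then any law \(P'\) can be coupled with \(P\) so that the mean number of different coordinates is at most \(\sqrt{n\,\mathrm{KL}(P'\|P)/2}\).

Let \(\bar\varepsilon_t\) denote the first \(m\) binary digits of \(\varepsilon_t\). Choose \(m\) and a function \(\Gamma\) with values in \([0,1]\) such that \(\mathbb E|Z_0-\Gamma(\bar\varepsilon_{Q_m})|\le\delta/3\).

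For \(t\in\Lambda\), let \(z_t(V)\) be \(Z_t\) with the crossing sets erased. Then
\[
\sum_{t\in\Lambda}\mathbb P\big(Z_t\ne z_t(V)\big)\le2\sigma_L. \tag{5}
\]

Draw \(\varepsilon'\) from the law of \(\varepsilon\) given \(V\), conditionally independently of \(W\). Then \((\varepsilon',V)\) has the law of \((\varepsilon,V)\), and \(I(\bar\varepsilon'_\Lambda;W')\le I(V;W)\) by data processing. Apply Marton's inequality to the law of \(\bar\varepsilon'_\Lambda\) given \(W'\), and then Jensen's inequality. We obtain a variable \(\zeta\), independent of \(W'\), such that
\[
\mathbb E\,\#\{t\in\Lambda:\zeta_t\ne\bar\varepsilon'_t\}\le\sqrt{|\Lambda|\,I(V;W)/2}.
\]
Together with (5), this gives
\[
\sum_{t\in Q_{L-m}}\mathbb E\big|z_t(V)-\Gamma(\zeta_{t+Q_m})\big|\le2\sigma_L+\frac\delta3|\Lambda|+|Q_m|\sqrt{|\Lambda|\,I(V;W)/2}. \tag{6}
\]

Write the law of \(V\) given \((W',\zeta)\) as the law of \(\chi(W',\zeta,U')\), with \(\chi\) measurable and \(U'\) uniform. The update draws a fresh pair \(U=(\zeta,U')\), independent of \(Z\), and replaces \(V\) by \(\chi(W',\zeta,U')\). By Lemma 3 it preserves the law of \(Z\), and it only modifies \(Z_\Lambda\).

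Put \(\gamma_t=\Gamma(\zeta_{t+Q_m})\) on \(Q_{L-m}\), and \(\gamma_t=0\) elsewhere. By (5), (6) and Lemma 3, the mean error in (b) is at most \(2\delta/3\) for large \(L\). Fix such an \(L\).

It remains to make the update local. Choose \(L'\ge L+b\) such that, with probability at least \(1-\delta/3\), all open crossing sets lie in \(Q_{L'}\). We only perform the update on this event. The event is a function of \(W\), so the law is still preserved. It can be read from \(Z_\Lambda\), and on it \(W'\) is a function of \(Z_{Q_{L'}}\).

The mean error is now at most \(\delta\). Hence \(Z\) is locally renewable, and Theorem 6 applies. ∎

### 5.3 Functional equation: proof of Theorem 2

**Lemma 4.** Assume (H₁), (H₂), (H₃). The solution of (1) is a Gibbs field and satisfies (H₄).

The potential comes from the Jacobian of the map from the field to its noise, and in general it has infinite range. The proof is given in Appendix A. As the solution is a Bernoulli shift, Theorem 2 follows from Theorem 3. ∎

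## 6 Fields with no causal representation

In this section \(\kappa\ge2\). In a causal field, two large regions that are not in each other's past receive much independent randomness. They cannot then agree on the value of a sufficiently irregular function. This is the rectangle argument of communication complexity and of two-source extraction [Chor and Goldreich, 1988].

### 6.1 A necessary condition

Call a set \(S\subset\{0,1\}^N\) *small* if \(0<|S|<2^{N/4}\). Let \(d_H\) be the Hamming distance.

**Lemma 5.** There is \(N_0\) such that, for \(N\ge N_0\):

- there is a function \(h_N:\{0,1\}^N\times\{0,1\}^N\to\{0,1\}\), equal to 1 on a proportion at most \(2^{-N/10}\) of its domain, which is constant on a non-empty product \(S\times S'\) only if \(S\) or \(S'\) is small;
- if \(S\) is small and \(U\) is uniform on \(\{0,1\}^N\), then \(\mathbb E\,d_H(U,S)\ge N/10\).

*Proof.* Draw the values of \(h_N\) independently, equal to 1 with probability \(2^{-N/8}\). Put \(s=\lceil2^{N/4}\rceil\). The probability that \(h_N\) is constant on some \(s\times s\) product is at most \(2\cdot2^{2Ns}\exp(-2^{-N/8}s^2)\), which tends to 0. By Markov's inequality, the bound on the proportion also holds with probability tending to 1.

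For the second point, Hoeffding's inequality gives \(\mathbb P(d_H(U,S)\le N/8)\le2^{N/4}e^{-9N/32}\), which tends to 0. ∎

A cone \(\mathcal C\) meets some hyperplane only at the origin. As \(\kappa\ge2\), the open set \(\mathbb R^\kappa\setminus(\mathcal C\cup-\mathcal C)\) is non-empty. Taking a large multiple of a rational point in it, we find \(v\in\mathbb Z^\kappa\) with
\[
\mathrm{dist}(v,\mathcal C)>3\quad\text{and}\quad\mathrm{dist}(-v,\mathcal C)>3. \tag{7}
\]
In particular \(|v|\ge4\). For an integer \(\ell\), define
\[
A(v,\ell)=\ell v+Q_\ell,\qquad B(v,\ell)=-\ell v+Q_\ell.
\]

Suppose that \(X_t=H((\xi_{t-s})_{s\in\mathcal C})\), and that the first coordinates \(U_t\) of the \(X_t\) are i.i.d. fair bits. By measurability, there are \(m\) and bits \(\tilde U_t=\Gamma(\xi_{t+Q_m})\) such that
\[
D_t:=\mathbf 1_{U_t\ne\tilde U_t}\quad\text{satisfies}\quad\mathbb ED_0\le10^{-4}. \tag{8}
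\]

**Lemma 6.** Let \(v\) satisfy (7), let \(\ell\ge m\) and assume \(N=|Q_\ell|\ge N_0\). Put \(A=A(v,\ell)\) and \(B=B(v,\ell)\). Let \(E\) be an event determined by \(X_{Q_\ell}\), on which \(h_N(U_A,U_B)\) is almost surely a function of \(X_{Q_\ell}\). Then
\[
\mathbb E\Big[\mathbf 1_E\sum_{t\in A\cup B}D_t\Big]\ge\frac N{20}\,\mathbb P(E).
\]

*Proof.* The sets \(A^+=A+Q_\ell\) and \(B^+=B+Q_\ell\) are disjoint. If \(t\in B\cup Q_\ell\) and \(u\in A^+\), then \(t-u\) is within \(3\ell\) of \(-\ell v\) or of \(-2\ell v\). By (7), \(t-u\notin\mathcal C\). So \(X_{B\cup Q_\ell}\) does not depend on \(\xi_{A^+}\). In the same way, \(X_{A\cup Q_\ell}\) does not depend on \(\xi_{B^+}\).

Let \(\mathcal G\) be generated by the noise outside \(A^+\cup B^+\). Given \(\mathcal G\), the variable \(X_{Q_\ell}\) is fixed, and \(U_A\) and \(U_B\) are independent. Let \(S_A\) and \(S_B\) be their conditional supports. On \(E\), the function \(h_N\) is constant on \(S_A\times S_B\), so one of these two sets is small.

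For any fixed small set \(S\), Lemma 5 and (8) give
\[
\mathbb E\,d_H(\tilde U_A,S)\ge\mathbb E\,d_H(U_A,S)-10^{-4}N\ge N/20.
\]
The variable \(\tilde U_A\) is independent of \(\mathcal G\), and \(U_A\in S_A\) almost surely. Hence, when \(S_A\) is small,
\[
\mathbb E\Big[\sum_{t\in A}D_t\,\Big|\,\mathcal G\Big]\ge\mathbb E\big[d_H(\tilde U_A,S_A)\mid\mathcal G\big]\ge N/20.
\]
The same holds for \(B\). Integrating over \(E\in\mathcal G\) gives the result. ∎

### 6.2 Proof of Theorem 5

Let \((v_k)_{k\ge1}\) list every vector \(v\in\mathbb Z^\kappa\) with \(|v|\ge4\) infinitely often. Since \(a(r)=o(r^\kappa)\), we can choose \(\ell_k\ge\max(k,N_0)\) such that \(N_k=|Q_{\ell_k}|\) and \(r_k=\ell_k(|v_k|+1)\) satisfy
\[
2^{-N_k/10}\le2^{-k-1}e^{-a(r_k)}.
\]
Write \(A_k=A(v_k,\ell_k)\) and \(B_k=B(v_k,\ell_k)\). Let \(\varepsilon_t=U_t\) be i.i.d. fair bits, and define
\[
X_t=(U_t,Y_t),\qquad Y_t=\max_{k\ge1}h_{N_k}(U_{t+A_k},U_{t+B_k}).
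\]

Keeping only the indices with \(r_k\le r\) gives a function of \(\varepsilon_{Q_r}\). It differs from \(X_0\) with probability at most \(\sum_{k:\,r_k>r}2^{-k-1}e^{-a(r_k)}\le e^{-a(r)}\).

Suppose that \(X\) is \(\mathcal C\)-causal. Take \(v\) as in (7), \(m\) as in (8), and \(k\ge m\) with \(v_k=v\). The event \(E=\{Y_0=0\}\) has probability at least \(1/2\), and \(h_{N_k}(U_{A_k},U_{B_k})=0\) on it. Lemma 6 gives \(2\cdot10^{-4}N_k\ge N_k/40\), which is false. ∎

### 6.3 Proof of Theorem 4(ii)

Here a site only examines the two regions when it carries a rare marker. This makes the coding finitary. We then need to average over many scales.

**Scales.** For \(k\ge1\), let \(r_k\) be the largest \(r\ge1\) with \(\tau(r)\ge2^{-k}\), or 0 if there is none. Put \(r_0=0\). Then
\[
\sum_{k\ge1}2^{-k}r_k^\kappa\ \ge\ \sum_{r\ge1}r^{\kappa-1}\sum_{k\ge1:\,2^{-k}\le\tau(r)}2^{-k}\ \ge\ \sum_{r\ge1}r^{\kappa-1}\tau(r)=\infty.
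\]
Cut the indices into consecutive finite blocks, on each of which the first series sums to at least 1. Assign a vector \(v\) with \(|v|\ge4\) to each block, using every such vector infinitely often. Let \(v_k\) be the vector of the block containing \(k\).

Put \(\ell_k=\lfloor r_k/(|v_k|+1)\rfloor\), and define \(N_k,A_k,B_k\) as in Section 6.2. Thus \(A_k\cup B_k\subset Q_{r_k}\) and \(N_k\ge(r_k/(|v_k|+1))^\kappa\).

Call \(k\) *active* if \(\ell_k\ge\max(k,N_0)\). The sum of \(2^{-k}N_k\) over the other indices is finite. Hence, for every \(v\),
\[
\sum_{k\text{ active},\ v_k=v}2^{-k}N_k=\infty. \tag{9}
\]

**The field.** Let \(\varepsilon_t=(U_t,V_t)\), where all these variables are independent fair bits, and let \(e\) be a unit vector. For \(k\ge1\), let \(E_{t,k}\) be the event
\[
(V_{t-e},V_t,\dots,V_{t+(k-1)e},V_{t+ke})=(0,1,\dots,1,0).
\]
It has probability \(2^{-k-2}\). Put \(Y_t=h_{N_k}(U_{t+A_k},U_{t+B_k})\) if \(E_{t,k}\) occurs for an active \(k\), and \(Y_t=0\) otherwise. Let \(X_t=(U_t,V_t,Y_t)\).

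Let \(K\) be the first \(k\ge0\) with \(V_{ke}=0\). Then \(R=\max(K,r_K)\) is a coding radius. As \(\mathbb P(K\ge k)=2^{-k}\), we have
\[
\mathbb P(R\ge r)\le2^{-r}+\mathbb P\big(2^{-K}\le\tau(r)\big)\le2^{-r}+\tau(r).
\]

**The contradiction.** Suppose that \(X\) is \(\mathcal C\)-causal, and take \(v\) and \(m\) as in (7) and (8). By (9), there is a finite set \(J\) of active indices \(k\ge m\), all with \(v_k=v\), such that
\[
T=\sum_{k\in J}\ \sum_{t\in A_k\cup B_k}\mathbf 1_{E_{-t,k}}
\quad\text{satisfies}\quad
\mathbb ET=2\sum_{k\in J}N_k\,\mathbb P(E_{0,k})\ge1.
\]
Lemma 6 applies to each event \(E_{0,k}\), \(k\in J\). By stationarity,
\[
\mathbb E[D_0T]=\sum_{k\in J}\mathbb E\Big[\mathbf 1_{E_{0,k}}\sum_{t\in A_k\cup B_k}D_t\Big]\ge\frac{\mathbb ET}{40}.
\]

Each event \(E_{t,k}\) describes a maximal run of ones. Two distinct such events are either incompatible or share at most one bit. The probability of their intersection is thus at most twice the product of their probabilities. Therefore
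\[
\mathbb ET^2\le\mathbb ET+2(\mathbb ET)^2\le3(\mathbb ET)^2.
\]
By the Cauchy–Schwarz inequality and (8), \(\mathbb E[D_0T]\le\frac{\sqrt3}{100}\mathbb ET<\frac1{40}\mathbb ET\). This is a contradiction. ∎

## A Proof of Lemma 4

Choose \(b_0\ge1\) with \(\mathcal B\subset Q_{b_0}\).

**The inverse equation.** Let \(G(x)\) be the unique \(e\) such that \(x_0=F(x_{\mathcal B},e)\). By (H₁) and (H₂),
\[
\|G(x)-G(y)\|\le\beta\Big(\|x_0-y_0\|+\sum_{s\in\mathcal B}\lambda_s\|x_s-y_s\|\Big).
\]
So \(G\) is differentiable almost everywhere. At a point of differentiability, \(\partial_0G\) is invertible because \(F(x_{\mathcal B},\cdot)\) is Lipschitz. At such a point we define
\[
a_s=-(\partial_0G)^{-1}\partial_sG,\qquad w=g(G)\,|\det\partial_0G|.
\]
Elsewhere we put \(a_s=0\) and \(w=0\).

We claim that \(\|a_s\|_{\rm op}\le\lambda_s\). Move \(x_s\) by \(\eta u\), and move \(x_0\) so that \(G\) stays fixed. By (H₁), the displacement \(u_\eta\) of \(x_0\) has norm at most \(\lambda_s|\eta|\|u\|\). Differentiability gives \(u_\eta=\eta a_su+o(\eta)\), which proves the claim.

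**The potential.** Let \(\omega=(t_0,\dots,t_j=t_0)\) be a closed walk with steps \(s_i=t_i-t_{i-1}\in\mathcal B\). Put
\[
\varphi_\omega(x)=\frac1j\operatorname{tr}\big(a_{s_1}(\theta_{t_0}x)\cdots a_{s_j}(\theta_{t_{j-1}}x)\big).
\]
This function only depends on \(x\) in \(A(\omega)=\{t_0,\dots,t_{j-1}\}+Q_{b_0}\), and \(|\varphi_\omega|\le\frac pj\prod_i\lambda_{s_i}\). Define \(\Phi_A=\sum_{\omega:A(\omega)=A}\varphi_\omega\).

The products \(\prod_i\lambda_{s_i}\), over the walks of length \(j\) that visit a given site, sum to at most \(j\rho^j\). Hence
\[
\sum_{A\ni0}\|\Phi_A\|_\infty\le\sum_{\omega:\,A(\omega)\ni0}\|\varphi_\omega\|_\infty\le\frac{p\,|Q_{b_0}|\,\rho}{1-\rho}. \tag{10}
\]

Let \(q_\Lambda\) have density proportional to \(\prod_{t\in\Lambda+Q_{b_0}}w(\theta_tx)\) in \(x_\Lambda\). When this function cannot be normalized, let \(q_\Lambda\) be any fixed law. The kernel only depends on \(x_{\partial\Lambda}\), with \(b=2b_0\).

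**Finite volume.** Let \((Y_t)\) be i.i.d. standard Gaussian vectors, independent of \(\varepsilon\). Let \(X^n\) equal \(Y\) outside \(Q_n\) and solve (1) at the sites of \(Q_n\). Contraction gives \(\sup_{n,t}\mathbb E\|X^n_t\|<\infty\) and, for \(t\in Q_n\),
\[
\mathbb E\|X^n_t-X_t\|\le c\,\rho^{\lfloor(n-|t|)/b_0\rfloor}. \tag{11}
\]

Given \(Y\), the map \(x_{Q_n}\mapsto(G(\theta_tx))_{t\in Q_n}\) is a Lipschitz bijection. For almost every \(Y\) and almost every \(x_{Q_n}\), its differential is
\[
\mathrm{diag}\big(\partial_0G(\theta_tx)\big)\,(\mathrm{Id}-M),\qquad M_{t,t+s}=a_s(\theta_tx).
\]
The matrix \(M\) has operator norm at most \(\rho\) for the norm \(\max_t\|x_t\|\). So \(\det(\mathrm{Id}-M)=\exp(-\sum_{j\ge1}\operatorname{tr}M^j/j)\). By the change of variables formula, the density of \(X^n_{Q_n}\) given \(Y\) is
\[
\prod_{t\in Q_n}w(\theta_tx)\ \exp\Big(-\sum_{\omega\subset Q_n}\varphi_\omega(x)\Big). \tag{12}
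\]

**Entropy.** Let \(K\subset Q_n\), and condition on \(Y\) and \(\varepsilon_{Q_n\setminus K}\). For each \(x_K\), the equations at the sites of \(Q_n\setminus K\) have a unique solution. This solution is a 1-Lipschitz function of \(x_K\) for the norm \(\max_t\|x_t\|\). Hence \(\varepsilon_K=\Psi(X^n_K)\), where \(\Psi\) is a \(2\beta\)-Lipschitz bijection.

The conditional density of \(X^n_K\) is therefore at most \((2\beta)^{p|K|}\prod_{t\in K}g(\Psi_t(x))\). Take \(\nu(dx)=c_0e^{-\|x\|}dx\). By convexity of relative entropy,
\[
\mathrm{KL}\big(\mathrm{Law}(X^n_K)\,\|\,\nu^{\otimes K}\big)\le|K|\Big(p\ln(2\beta)+\int g\ln^+g-\ln c_0+\sup_{n,t}\mathbb E\|X^n_t\|\Big).
\]
By (11) and lower semicontinuity, the same bound holds for \(X\). This is (H₄).

The bound also shows that the densities of the \(X^n_K\) with respect to \(\nu^{\otimes K}\) are uniformly integrable. With (11), it follows that
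\[
\mathbb Ef(X^n)\to\mathbb Ef(X) \tag{13}
\]
for every bounded *measurable* function \(f\) of finitely many sites.

**Passage to the limit.** Fix \(\Lambda=Q_L\). Let \(P\) be the kernel that redraws \(x_\Lambda\) according to (2). Let \(P_n\) be the same kernel with only the walks contained in \(Q_n\).

Let \(f\) be as in (13). By (12), \(\mathbb Ef(X^n)=\mathbb E[P_nf(X^n)]\) for \(n\ge L+b\). Each \(P_nf\) depends on finitely many sites, and \(P_nf\to Pf\) uniformly by (10). Using (13), we obtain \(\mathbb Ef(X)=\mathbb E[Pf(X)]\). Hence (2) is the conditional law of \(X_\Lambda\) given \(X_{\Lambda^c}\). ∎

## B Proof of Proposition 1

The constants \(c,c'>0\) may change from line to line.

In layer \(j\) we use the update of Section 5.1 with \(\ell=r=2^j\), so that \(L'=5\ell\). In the sweep of Lemma 2 we perform \(\ell\) rounds, with coins equal to 1 with probability \(1/|Q_{2L'}|\). The sweep still preserves the law of \(Z\), and its range is at most \(d_j=15\ell^2\). In each round, a given site lies in \(u+Q_\ell\) for some centre \(u\) with probability at least \(c\).

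Construct \((Z^j,\xi^j)\) as in Section 4.3, and let \(\varepsilon^j\) be the first coordinate of \(Z^j\). The probability that no value is proposed at \(t\) during sweep \(j\) is at most \(e^{-c\ell}\). Given the coins, the last proposal at \(t\) is rejected with probability at most \(c'e^{-c\ell}\), by (4). Outside these two events, \(\varepsilon^j_t\) equals this last proposal, which is a function of \(\xi^j_{t+Q_{11\ell}}\).

On the event \(\{\bar R_t\le\ell\}\), the variable \(Z_t\) is a fixed function of \(\varepsilon_{t+Q_{2\ell}}\). By (4), this event has probability at least \(1-c'e^{-c\ell}\). A union bound now shows that \(Z^j_t\) equals a function of \(\xi^j_{t+Q_{d_j}}\) outside an event of probability at most \(c'e^{-c\ell}\).

Insert these functions in (3), and take a union bound over \(t\in Q_{r_{j-1}}\). As \(r_j=O(4^j)\), the variable \(Z^1_0\) equals a function of \((\xi^i_{Q_{r_i}})_{i\le j}\) outside an event of probability at most \(c'\exp(-c2^j)\). In particular, we have a finite-range decomposition.

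In Lemma 1 we can take \(|a_i|=O(r_i)\). The variables \((\xi^i_{Q_{r_i}})_{i\le j}\) are then functions of the causal noise within distance \(O(4^j)\) of the origin. Choosing the largest \(j\) for which this distance is at most \(r\) gives the result. ∎
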